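# Only the End of the Horizon Counts: The Gap Closed by Two-Period and k-Period Relaxations of Random Big-Bucket Lot-Sizing Problems

Claude

*Autonomous unpublished manuscript*

We ask what share of the integrality gap is closed by two-period and $k$-period relaxations of big-bucket lot-sizing when the number of items is large. Our setting has one machine, zero setup times and a fixed horizon. The items are independent and identically distributed, with continuously distributed demands and setup costs, and the capacities are random and satisfy a nondegeneracy condition. We prove that the share closed by all $k$-period relaxations together, consecutive or not, converges in probability to an explicit limit. The relaxation of the last $k$ periods attains this limit on its own, and the limit is zero unless one of those periods is congested. The two-period sets of Akartunalı et al. (2016) fall between the limits for $k=1$ and $k=2$, and for costs supported on half-lines we determine which of the two they attain. Finally, the cover and reverse cover inequalities of Doostmohammadi and Akartunalı, with their item and period extensions, close a share that tends to zero.

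Key words: Lot-Sizing; Integer Programming; Valid Inequalities; Probabilistic Analysis.

Mathematics Subject Classification: 90B30; 90C11; 90C57; 60C05.

---

## 1. Introduction

Cutting planes for big-bucket lot-sizing are usually judged by the share of the gap that they close after the $(\ell,S)$ inequalities have been added. Doostmohammadi and Akartunalı [10] derive twelve families of inequalities for the two-period relaxation $X^{2PL}$ and measure this share on random instances. With twelve periods, it is about 20–37% for three items and 3–7% for ten. They point to the small initial gap of instances with many items, and suggest relaxations with three or four periods as a next step. A small gap, however, does not explain a small *share* of the gap. We therefore ask whether the share has a limit as the number of items grows, and which of the relaxations are responsible for it.

We answer this for zero setup times and a fixed horizon, in a continuous variant of the instance generator of [10] with nondegenerate capacities. Section 2 gives the precise assumptions. Our contributions are (i) the limiting share closed by all $k$-period relaxations, and a proof that the last $k$ periods account for all of it (Theorem 4.1); (ii) bounds on the share closed by the sets $X^{2PL}$, with the exact limit when the costs are supported on half-lines (Theorem 5.1); and (iii) a proof that the share closed by the twelve families tends to zero (Theorem 5.2).

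### 1.1 A Formulation and Its k-Period Closures

There are $n$ items and $T\ge2$ periods. We write $[T]=\{1,\dots,T\}$ and $d^i_{tl}=d^i_t+\dots+d^i_l$. With production, setup and stock variables $w=(x,y,s)$, the problem is

$$\min\ \sum_{i=1}^n\sum_{t=1}^T\big(f^i_ty^i_t+h^i_ts^i_t\big)\tag{1}$$

$$\text{s.t. }\ x^i_t+s^i_{t-1}-s^i_t=d^i_t,\qquad s^i_0=s^i_T=0,\tag{2}$$

$$x_t(w):=\sum_{i=1}^n x^i_t\le C_t,\tag{3}$$

$$x^i_t\le M^i_ty^i_t,\qquad y^i_t\in\{0,1\},\qquad x,s\ge0.\tag{4}$$

We call $x_t(w)$ the *load* of period $t$. We take $M^i_t=d^i_{tT}$, since the capacities will be of order $n$.

Let $P^i$ be the convex hull of the solutions of (2) and (4) for item $i$. It is described by the $(\ell,S)$ inequalities [3]. Let $P$ be the set of points of $\prod_iP^i$ that satisfy (3), and let $z_0$ be the minimum of (1) over $P$. For $K,J\subseteq[T]$, define

$$Q(K,J)=\mathrm{conv}\Big\{w\in\prod_iP^i:\ y^i_t\in\{0,1\}\ \ \forall i,\ t\in K;\quad x_t(w)\le C_t\ \ \forall t\in J\Big\}.$$

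The *$k$-period relaxations* are the sets $Q(K,K)$ with $|K|=k$. They retain the single-item hulls over the whole horizon, so for $k=2$ they are at least as strong as $X^{2PL}$. We compare three bounds, obtained by minimizing (1) over the intersection of $P$ with the following sets:

- for $z_k^-$, the single set $Q(K,K)$ with $K=\{T-k+1,\dots,T\}$;
- for $z_k$, all sets $Q(K,K)$ with $|K|=k$;
- for $z_k^+$, all sets $Q(K,[T])$ with $|K|=k$.

Thus $z_0\le z_k^-\le z_k\le z_k^+\le z_T$, and $z_T$ is the integer optimum.

### 1.2 Literature Review

Single-period relaxations of big-bucket problems were analyzed in [17], and reformulations over short windows in [18]. Following the computational study [2], the set $X^{2PL}$ was introduced in [1], where its convex hull is separated by column generation. Explicit inequalities for it are given in [10]. The evidence on the gap closed by two-period relaxations is computational. Worst-case error bounds for item-wise decomposition appear in [4], and worst-case bounds for sparse and aggregation closures of other integer programs in [8, 5].

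Integrality gaps of order $\log^2n/n$ are known for random knapsack problems [15, 13]. Upper bounds of that order hold for multidimensional knapsack and generalized assignment problems [11, 12] and for wider classes of distributions [6]. The analysis has recently been extended to two-stage packing problems [9]. These are order-of-magnitude results, whereas a share of the gap depends on the leading constants of both the gap and the closure. We know of no published result of this kind for lot-sizing.

Three of our tools come from this literature. Repairing a solution with variables of small reduced cost by a second moment argument is due to [15, 11]. Counting the sets of small reduced cost goes back to [13]. The volume growth argument in Proposition 3.3 follows [16, 7].

Section 2 describes the random model. In Section 3, we compute the cost of filling a given set of capacities almost exactly. Section 4 applies this to the $k$-period closures, and Section 5 to $X^{2PL}$ and the inequalities of [10]. We close with some open questions.

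## 2. A Random Model with Many Items

The horizon $T$ is fixed and $n\to\infty$. The items are independent and identically distributed. The $3T$ parameters of an item are independent, have finite means, and satisfy the following:

- $d_t$ is uniform on $[\underline d,\bar d]$, where $0<\underline d<\bar d$;
- $f_t\ge\underline f>0$, and $f_t$ has a density that is Lipschitz on $\mathbb R$;
- $h_t\ge\underline h\ge0$.

We call the costs *wide* if each $f_t$ has positive density on $(\underline f,\infty)$ and each $h_t$ has support $[\underline h,\infty)$. As in [10], the capacities are $C=nc$, where the vector $c$ has a density and is independent of the items.

Logarithms are natural, $|\cdot|$ is the maximum norm of a vector, and

$$\Delta_n=\frac{3\log^2n}{\pi^2n}.$$

### 2.1 Schedules and Near Ties

A *schedule* is a set $\sigma\subseteq[T]$ containing $1$. It produces the demand of period $t$ in period $\sigma(t)=\max\{a\in\sigma:a\le t\}$. Every vertex of $P^i$ is a schedule, possibly with additional *idle* setups in which nothing is produced [19].

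For capacity prices $p\ge0$, let $g_\sigma(p)$ be the cost of $\sigma$ when each unit produced in period $t$ is charged an extra $p_t$. The Lagrangian function is

$$\Lambda_n(p)=\sum_i\min_\sigma g^i_\sigma(p)-p\cdot C.$$

The *reduced cost* $r^i(w^i)$ of $w^i\in P^i$ is its priced cost minus $\min_\sigma g^i_\sigma(p)$. It is affine and nonnegative on $P^i$, and at least $\underline f$ at vertices with an idle setup. For $w\in\prod_iP^i$, the objective (1) equals

$$\Lambda_n(p)+\sum_ir^i(w^i)+\sum_tp_t\big(C_t-x_t(w)\big).\tag{5}$$

For fixed $p$, the schedule costs of an item are almost surely distinct.

**Definition 2.1** *Let $\sigma$ and $\sigma'$ be the cheapest and second cheapest schedules of an item.*

- *Its* margin *is $r=g_{\sigma'}-g_\sigma$. The item is a* near tie *if $r\le\log^3n/n$.*
- *Its* move *is the change in load $v=\sum_td_t(e_{\sigma'(t)}-e_{\sigma(t)})$.*
- *Its* type *is $U=\{a\}\cup(\sigma\triangle\sigma')$, where $a$ is the last common setup before $\min(\sigma\triangle\sigma')$.*
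- *The* rate *of type $U$ is $\rho_U(p)=\lim_{\delta\downarrow0}\delta^{-1}\Pr(r\le\delta,\ \text{type}=U)$.*

No common setup lies between two elements of $\sigma\triangle\sigma'$. Otherwise, exchanging the parts of $\sigma$ and $\sigma'$ after that setup would give two other schedules of total cost $g_\sigma+g_{\sigma'}$. Hence $v$ lies in the space $V_U$ of vectors supported on $U$ with sum zero. The linear map $d\mapsto v$ is onto $V_U$, because the term of each $t\in\sigma\triangle\sigma'$ links $t$ to an earlier element of $U$.

For a *pair type* $\{a,u\}$ with $a<u$, the two schedules differ only in the setup $y_u$. The move shifts between $\underline d$ and $T\bar d$ units from one of these periods to the other.

**Proposition 2.1** *The following hold, with constants in parts 1–3 independent of $p$.*

1. *The probability that two schedules of an item have costs within $\delta$ of each other is $O(\delta)$. For three schedules it is $O(\delta^2)$.*
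2. *The rates exist, and are bounded and continuous in $p$.*
3. *Outside an event of probability $O(\log^6n/n)$, no item has three schedules of reduced cost at most $\log^3n/n$, and the near ties can be coupled with the following model. The margins of the different types form independent Poisson processes of rates $n\rho_U$. Their marks $(\sigma,\sigma',d)$ are independent, with a law that depends only on the type and is invariant under interchanging $\sigma$ and $\sigma'$. Each move is symmetric and has density $O(1/\rho_U)$ on $V_U$.*
4. *Let a pair type $U$ have positive rate on a compact set of prices, and fix a bounded segment of $V_U$. For some $q$, the sum of $q$ moves of type $U$ in this model has density bounded away from zero on the segment, uniformly over these prices.*

**Proof.** Fix $\sigma\ne\sigma'$ and $u\in\sigma\triangle\sigma'$. Given $d$, let $G_{\sigma\sigma'}(\xi,d,p)$ be the density at $\xi$ of $g_{\sigma'}-g_\sigma$ on the event that these are the two cheapest schedules. To compute it, solve $g_{\sigma'}-g_\sigma=\xi$ for $f_u$. Then $G_{\sigma\sigma'}$ is the expectation, over the other costs, of the density of $f_u$ at this value times the indicator of the event.

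Three vertices of a cube are never collinear. So after this substitution, the difference $g_{\sigma''}-g_\sigma$ for any third schedule $\sigma''$ still contains a setup cost with a nonzero integer coefficient, and has a bounded density. This proves part 1. It also shows that $G_{\sigma\sigma'}$ is bounded, jointly continuous and uniformly Lipschitz in $\xi$. Part 2 follows, since $\rho_U$ is the sum of $\mathbb E_dG_{\sigma\sigma'}(0,d,p)$ over the ordered pairs of type $U$.

For part 3, replace $G_{\sigma\sigma'}(\xi,d,p)$ by $G_{\sigma\sigma'}(0,d,p)$ for $0\le\xi\le\log^3n/n$, and replace the binomial number of near ties by a Poisson number. The error in total variation is $O(n(\log^3n/n)^2)$, and part 1 gives the same bound for triples. Symmetry follows from $G_{\sigma\sigma'}(0,d,p)=G_{\sigma'\sigma}(0,d,p)$. The density bound holds because $d\mapsto v$ is onto $V_U$.

For part 4, continuity shows that near any given price some $G_{\sigma\sigma'}(0,d,p)$ of type $U$ is bounded below on a ball of demands. The density of the move is then bounded below on an interval and on its negative. Every sufficiently large even convolution power is bounded below on the given segment. Compactness finishes the proof. □

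### 2.2 Regular Capacities and Fixed Prices

Let $\bar x(p)$ be the expected load of the cheapest schedule of an item. By Proposition 2.1(1), $\bar x$ is Lipschitz. It is the gradient of the concave function $\Lambda(p)=\mathbb E\min_\sigma g_\sigma(p)$.

**Definition 2.2** *A vector $c$ is* regular *if there is a price $p\ge0$, with support $B\notin\{\emptyset,[T]\}$, such that*

- *$\bar x_t(p)=c_t$ for $t\in B$, and $\bar x_t(p)<c_t$ for $t\notin B$;*
- *every pair type has positive rate at $p$.*

*The periods in $B$ are called* congested.

**We assume throughout that $c$ is almost surely regular.** For wide costs this excludes only a null set, together with the cases in which the limiting problem is infeasible or its capacities are redundant.

**Proposition 2.2** *Let the costs be wide. Then almost every $c>0$ such that $c\not\ge\bar x(0)$ and $\sum_{t\le l}c_t>\mathbb Ed_{1l}$ for all $l$ is regular.*

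**Proof.** Given $p$ and $a<u$, consider $\sigma=\{1,a\}$ and $\sigma'=\{1,a,u\}$. Take $h_{u-1}$ so large that the value of $f_u$ at which they tie exceeds $\underline f$. If $a>1$, take $h_{a-1}$ so large that every schedule without $a$ is more expensive. Finally, take $f_t$ large for $t\notin\sigma'$. These choices have positive probability, so $\rho_{\{a,u\}}(p)>0$.

The mean demands admit a production plan with load strictly below $c$, and this plan is a mixture of schedules. Hence $\Lambda(p)-p\cdot c$ tends to $-\infty$ as $|p|\to\infty$ with $p\ge0$, and has a maximizer. There, $\bar x(p)\le c$ with equality on the support $B$. The hypotheses exclude $B=\emptyset$ and $B=[T]$. If equality also holds for some $t\notin B$, then $c_{B\cup\{t\}}$ lies in a Lipschitz image of a subset of $\mathbb R^B$, which is a null set. □

**Proposition 2.3** *For regular $c$, the price $p=p(c)$ is unique. With probability tending to one, $P$ is nonempty, and every maximizer $\hat p\ge0$ of $\Lambda_n$ has support $B$ and satisfies $|\hat p-p|=o(1)$. Moreover, at all prices in a fixed neighborhood of $p$, any choice of cheapest schedules leaves $\Omega(n)$ unused capacity in each period outside $B$.*

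**Proof.** We have $\Lambda(p')\le\Lambda(p)+\bar x(p)\cdot(p'-p)$, with equality only if the cheapest schedule at $p$ is almost surely cheapest at $p'$. Thus $p$ maximizes $\Lambda(p')-p'\cdot c$, and any other maximizer $p'$ gives equality and vanishes outside $B$. Fix $t_0\notin B$. If $p'_t\ne p_t$, then items of type $\{t,t_0\}$ with small margin and a suitable direction change schedule at $p'$. These have positive probability, so $p$ is unique.

By the law of large numbers, $\Lambda_n(p')/n$ converges to $\Lambda(p')-p'\cdot c$ locally uniformly. By concavity, its maximizers exist with probability tending to one and converge to $p$. In particular $P\ne\emptyset$.

Changing the price by $\delta$ affects only items with margin $O(\delta)$, and there are $O(\delta n)$ of these. For small $\delta$ this gives the last claim. Complementary slackness then gives $\hat p_t=0$ for $t\notin B$. □

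The price $\hat p$ depends on the items. We remove this dependence by using the randomness of the capacities.

Fix $B$, a period $t_0\notin B$, and a compact set $\Pi$ of prices with support $B$ at which all pair types have positive rates. Put $L=\lceil\log n/\sqrt{\log\log n}\rceil$. Let $w_p$ be the plan in which each item uses its cheapest schedule at price $p$.

**Definition 2.3** *For $p\in\Pi$ and $b\in[-L,L]^B$, a* $(p,b)$-instance *has the random items above and any capacities with*

$$C_t=x_t(w_p)+b_t\quad(t\in B),\qquad C_t\ge x_t(w_p)+\log^2n\quad(t\notin B).$$

*A statement holds* typically *if there is $\delta>0$ with the following property. For all large $n$ and all $p\in\Pi$, with $b$ uniform and independent of the items, the probability that the statement fails for some $(p,b)$-instance is at most $n^{-\delta}$.*

**Proposition 2.4** *Suppose that a statement holds typically, and that $p(c)$ is interior to $\Pi$ in $\mathbb R^B$. Outside an event of probability $o(1)$, the instance with $C=nc$ is a $(p,b)$-instance that satisfies the statement, for some $p$ with $|p-p(c)|=o(1)$.*

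**Proof.** Let $\mathcal B$ be the set of failing pairs $(p,b)$. It depends only on the items, and its expected volume is $O(L^{|B|}n^{-\delta})=o(1)$. Let $F$ be the set of vectors $c_B$ for which

$$\mathrm{vol}\{p:(p,\ nc_B-x_B(w_p))\in\mathcal B\}\ge n^{-|B|}.$$

Fubini's theorem gives $\mathrm{vol}\,F\le\mathrm{vol}\,\mathcal B$. Since $c_B$ has a density and is independent of the items, $\Pr(c_B\in F)\to0$.

It remains to show that the instance is a $(p,b)$-instance for every $p$ in the cube of side $1/n$ about $\hat p$. Proposition 2.3 handles the periods outside $B$. An optimal point of $P$ has load $C_B$ on $B$ and mixes schedules that are cheapest at $\hat p$. Take a $1/n$-net of $\Pi$ with $O(n^{|B|})$ points. The optimal point and $w_p$ differ only in items whose margin is $O(1/n)$ at the net point nearest to $\hat p$.

At each net point, the number of such items is binomial with bounded mean. It exceeds $L/(T\bar d)$ with probability $e^{-\Omega(L\log L)}=n^{-\omega(1)}$. A union bound gives $|C_B-x_B(w_p)|\le L$ with probability tending to one. □

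The interiors of countably many sets $\Pi$ cover all possible values of $p(c)$. It therefore suffices to prove our estimates typically, provided that their limits are continuous in $p$. From now on we work with $(p,b)$-instances and the Poisson model of Proposition 2.1(3).

## 3. Filling Capacities with Near Ties

For a set $S$ of near ties, let $r(S)$ and $v(S)$ be the sums of their margins and moves. Let $w(S)$ be obtained from $w_p$ by giving these items their second cheapest schedules. In $w(S)$, the unused capacity of a period $t\in B$ is $b_t-v(S)_t$.

**Definition 3.1** *For $A\subseteq B$, an* $A$-partition *is a partition $\mathcal Q$ of $[T]$ in which $[T]\setminus A$ lies within one block. A type* crosses *$\mathcal Q$ if it meets more than one block. Define*

$$\gamma(A)=\min\Big\{\sum_U\tau_U^2:\ \tau\ge0,\ \ \sum_{U\text{ crosses }\mathcal Q}\sqrt{\rho_U}\,\tau_U\ge|\mathcal Q|-1\ \text{ for all $A$-partitions }\mathcal Q\Big\}.\tag{6}$$

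Every partition with two or more blocks is crossed by a pair type. Raising the variables of the pair types therefore makes all nontrivial constraints strict, so $\gamma(A)$ is finite and continuous in $p$. It is nondecreasing in $A$, and it vanishes only for $A=\emptyset$.

We will show that filling the periods of $A$ almost exactly costs about $\gamma(A)\Delta_n$. Below, $\epsilon$ and $\eta$ are small positive constants. Constants in $O(\cdot)$ do not depend on them, or on $p\in\Pi$, unless indicated.

### 3.1 A Lower Bound

Let $\mathcal F_U(\tau)$ be the family of sets $S$ of near ties of type $U$ with $r(S)\le\tau^2\Delta_n$.

**Proposition 3.1** *Let $\tau=\tau(p)\ge0$ be bounded. Typically, every member of $\mathcal F_U(\tau)$ has $O(\log n)$ elements, and*

$$n^{\sqrt{\rho_U}\,\tau-\epsilon}\le|\mathcal F_U(\tau)|\le n^{\sqrt{\rho_U}\,\tau+\epsilon}.$$

**Proof.** The case $\rho_U=0$ is trivial. Otherwise, multiply the margins by $n\rho_U$ and extend them to a Poisson process $\xi_1<\xi_2<\cdots$ of rate one. For fixed $\delta>0$, Chernoff bounds show that typically $|\xi_j-j|\le\delta j$ for all $j\ge\delta\log n$. The budget becomes $3\rho_U\tau^2\log^2n/\pi^2$, which gives the bound on the sizes.

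Deleting the first $\delta\log n$ points changes the count by a factor of at most $2^{\delta\log n}$. The same holds for the sequence $1,2,3,\dots$. By [14], the number of sets of positive integers with sum at most $m$ is $\exp\big((1+o(1))\pi\sqrt{m/3}\big)$. Apply this with $m$ equal to the budget divided by $1\pm\delta$, and take $\delta$ small. □

**Proposition 3.2** *Typically, no set $S$ of near ties satisfies both $r(S)\le(\gamma(A)-\epsilon)\Delta_n$ and $|b_A-v(S)_A|\le\log^3n/n$.*

**Proof.** Write the total margin of the items of type $U$ in $S$ as $\tau_U^2\Delta_n$. Round $\tau$ up on a fixed finite grid, fine enough that $\sum_U\tau_U^2\le\gamma(A)-\epsilon/2$. It suffices to treat one grid point.

For some $\epsilon'>0$ independent of $p$, the vector $\tau/(1-\epsilon')$ is infeasible in (6). Hence some $A$-partition satisfies

$$\sum_{U\text{ crosses }\mathcal Q}\sqrt{\rho_U}\,\tau_U\le|\mathcal Q|-1-\epsilon'.$$

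Sum the coordinates of $v(S)$ over each of the $|\mathcal Q|-1$ blocks contained in $A$. Types that do not cross $\mathcal Q$ contribute zero. By Proposition 3.1, the vector of block sums therefore takes at most $n^{|\mathcal Q|-1-\epsilon'/2}$ values.

The corresponding block sums of $b$ are independent and have densities at most one. The probability that they are within $T\log^3n/n$ of one of these values is at most $n^{-\epsilon'/3}$ for large $n$. □

### 3.2 A Matching Construction

Take $\eta$ sufficiently small compared with $\epsilon$, and put $R=\eta\log n$. Call an item *cheap* if its margin is at most $\epsilon\log n/n$. Typically there are $O(\epsilon\log n)$ cheap items, with total margin $O(\epsilon^2)\Delta_n$.

For some $N=\Theta(\epsilon\log n)$, we can typically choose four disjoint *pools* of $N$ cheap items from each pair type, without looking at their moves. By Hoeffding's inequality, the moves of each pool typically have a sum of norm at most $R$, and at least $N/3$ of them point in each direction. The union of the fourth pools is the *reserve* $\mathcal R$.

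**Proposition 3.3** *Typically there is a probability distribution on sets $S$ of near ties with the following properties.*

1. *Always $0\le b_t-v(S)_t\le1/n$ for $t\in A$.*
2. *Always $|v(S)|=O(R)$ and $r(S)\le(\gamma(A)+O(\epsilon))\Delta_n$.*
3. *The set $S\cap\mathcal R$ is $\emptyset$ or $\mathcal R$, each with probability $1/2$.*
4. *The mean of $v(S)_t$ is $b_t$ for $t\in B\setminus A$.*

*The mean $\bar w_A$ of $w(S)$ lies in $P$ and has cost at most $\Lambda_n(p)+(\gamma(A)+O(\epsilon))\Delta_n$.*

**Proof.** Fix $S_0\in\{\emptyset,\mathcal R\}$. Steps I–III construct a set satisfying properties 1 and 2 with $S\cap\mathcal R=S_0$. If $A=\emptyset$, then $S_0$ itself will do. Say that $S$ *covers* the box $v(S)_A+[0,1/n]^A$. We need to cover $b_A$.

**Step I: A large family.** Let $\tau$ be optimal in (6). Discard the types with $\rho_U<\epsilon^2$, and raise $\tau_U$ by a large constant times $\epsilon$ for every pair type. Let $\mathcal F_U$ consist of the members of $\mathcal F_U(\tau_U)$ without cheap items, with $\mathcal F_U=\{\emptyset\}$ for discarded types. Excluding the cheap items loses a factor $n^{O(\epsilon)}$. By Proposition 3.1, typically

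$$\prod_{U\text{ crosses }\mathcal Q}|\mathcal F_U|\ge n^{|\mathcal Q|-1}\quad\text{for all $A$-partitions }\mathcal Q.\tag{7}$$

Let $\mathcal F$ be the family of unions of one member from each $\mathcal F_U$. Its members have total margin at most $(\gamma(A)+O(\epsilon))\Delta_n$.

Condition on the margins and types, so that $\mathcal F$ is fixed and the moves are independent. By Hoeffding's inequality, each $S\in\mathcal F$ has $|v(S)|>R$ with probability $n^{-\Omega(\eta^2)}$. By Markov's inequality, typically at least half of the members have $|v(S)|\le R$. Call these members *short*.

**Step II: The covered volume.** Say that $S,S'\in\mathcal F$ *collide* if their boxes meet. Let $\mathcal D$ be the set of types in which they differ, and let $\mathcal Q$ be the finest $A$-partition crossed by no type in $\mathcal D$.

The projections to $\mathbb R^A$ of the spaces $V_U$, $U\in\mathcal D$, span the vectors whose sum is zero on every block contained in $A$. This space has dimension $|A|-|\mathcal Q|+1$. Choose one item of $S\triangle S'$ for each type in $\mathcal D$, and condition on all other moves. The signed sum of the chosen moves has density $O_\epsilon(1)$ on this space. Hence a collision has probability $O_\epsilon(n^{-|A|+|\mathcal Q|-1})$.

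The two sets agree in all types that cross $\mathcal Q$. By (7), at most $|\mathcal F|^2n^{1-|\mathcal Q|}$ ordered pairs have a given $\mathcal D$. The expected number of colliding pairs, including those with $S=S'$, is thus $O_\epsilon(|\mathcal F|^2n^{-|A|})$. Typically it is at most $|\mathcal F|^2n^{-|A|+\eta/2}$. By the Cauchy–Schwarz inequality, the short members cover a volume of at least

$$\frac{\big(\tfrac12|\mathcal F|\,n^{-|A|}\big)^2}{|\mathcal F|^2n^{-|A|+\eta/2}\cdot n^{-|A|}}\ge n^{-\eta}.$$

They therefore cover a volume of at least $n^{-2\eta}$ inside some unit cube.

**Step III: Reaching the target.** Reveal the unit cube of the integer grid that contains $b_A$. A move of type $\{t,t_0\}$ changes only coordinate $t$ of $\mathbb R^B$. By adding $S_0$ and $O(R)$ items from the first pools, we translate the cube of Step II to within $T\bar d$ of the revealed cube. Both then lie in a cube $Z$ of fixed side.

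Let $E_0\subseteq Z$ be the covered set obtained in this way. Put

$$E_{j+1}=E_j\cup\big((E_j+\xi_j)\cap Z\big),$$

where $\xi_j\in\mathbb R^A$ is the sum of $q$ fresh moves from the second pool of each type $\{t,t_0\}$, $t\in A$. Every point of $E_j$ is covered by a set of items used so far. By Proposition 2.1(4), we can choose $q$ so that $\xi_j$ has density bounded below on $Z-Z$.

Let $\alpha_j=\mathrm{vol}\,E_j/\mathrm{vol}\,Z$. For a constant $c_0>0$,

$$\mathbb E[\alpha_{j+1}-\alpha_j\mid E_j]\ge c_0\alpha_j(1-\alpha_j),\qquad\alpha_{j+1}\le2\alpha_j.$$

Put $\Phi_j=(1-\alpha_j)/\alpha_j$. Then $\Phi_j-\Phi_{j+1}\ge(\alpha_{j+1}-\alpha_j)/(2\alpha_j^2)$, so $\mathbb E\Phi_{j+1}\le(1-c_0/2)\mathbb E\Phi_j$. Since $\Phi_0=O(n^{2\eta})$, after $j=O(R)$ steps we have $\mathbb E(1-\alpha_j)\le n^{-\eta}$. Thus $b_A$ is typically covered. We have used $O(R)$ items from the first two pools, which are available because $\eta$ is small compared with $\epsilon$.

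**Step IV: The remaining periods.** Choose between the sets built for $S_0=\emptyset$ and $S_0=\mathcal R$ by a fair coin. For $t\in B\setminus A$, the mean of $v(S)_t$ differs from $b_t$ by $O(R)$. Remove this difference by adding $O(R)$ items of the appropriate direction from the third pool of type $\{t,t_0\}$, the last of them with a suitable probability. No other congested period is affected.

Finally, the periods outside $B$ have spare capacity $\log^2n$, which exceeds $O(R)$. Hence $\bar w_A\in P$, and (5) gives the bound on its cost. □

Taking $A=\emptyset$, we typically have

$$\Lambda_n(p)\le z_0\le\Lambda_n(p)+O(\epsilon)\Delta_n.\tag{8}$$

## 4. The Strength of the k-Period Closures

In a schedule, the setups of a final interval of periods determine the lot sizes in that interval. We first turn this fact into a valid inequality. For $K=\{j,\dots,T\}$ and $\alpha\subseteq K$, let $r^i_\alpha$ be the least reduced cost of a schedule of item $i$ with $\sigma\cap K=\alpha$.

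**Proposition 4.1** *Let $K=\{j,\dots,T\}$, $A\subseteq B\cap K$ and $\kappa>0$. For each item, let $\varphi^i$ be an affine function such that*

- *$\varphi^i\ge\kappa$ at every vertex of $P^i$ with an idle setup in $K$;*
- *$\varphi^i\ge\min\{\kappa,r^i_\alpha\}$ at every other vertex, where $\alpha$ is its set of setups in $K$.*

*Typically, the following inequality is valid for $Q(K,A)$:*

$$\sum_i\varphi^i(w^i)+\sum_{t\in A}p_t\big(C_t-x_t(w)\big)\ge(\gamma(A)-\epsilon)\Delta_n.\tag{9}$$

**Proof.** Suppose that one of the points generating $Q(K,A)$ violates (9). All terms on the left are nonnegative. Each $w^i$ is a convex combination of vertices with the same set $\alpha^i$ of setups in $K$. Since $\varphi^i(w^i)<\kappa$, we have $r^i_{\alpha^i}\le\varphi^i(w^i)$.

Let the schedule $\sigma^i$ attain $r^i_{\alpha^i}$. By Proposition 2.1(3), it is the cheapest or the second cheapest schedule. Let $S$ be the set of items for which it is the second cheapest. Then $r(S)\le(\gamma(A)-\epsilon)\Delta_n$.

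Vertices with an idle setup in $K$ have total weight at most $\varphi^i(w^i)/\kappa$ in $w^i$. All other vertices produce the same quantities in $K$ as $\sigma^i$, because $K$ is a final interval. Hence $|x_A(w)-x_A(w(S))|=O(\Delta_n/\kappa)$.

The prices on $A$ are bounded away from zero, so also $|C_A-x_A(w)|=O(\Delta_n)$. It follows that $|b_A-v(S)_A|\le\log^3n/n$, which contradicts Proposition 3.2. □

If in addition $\varphi^i\le r^i$ on $P^i$, then by (5) every point of $P$ satisfying (9) costs at least $\Lambda_n(p)+(\gamma(A)-\epsilon)\Delta_n$.

Next, we show that one period with relaxed setups can absorb the load fluctuations of all earlier periods.

**Proposition 4.2** *Let $K\ne[T]$, let $u$ be the last period outside $K$, and suppose that $A$ contains every congested period after $u$. Then typically $\bar w_A\in Q(K,K)$. If some period in $[u]$ is not congested, then typically $\bar w_A\in Q(K,[T])$.*

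**Proof.** Let $t^*$ be an uncongested period in $[u]$ if there is one, and let $t^*=u$ otherwise. Draw $S$ as in Proposition 3.3. In $w(S)$, put every reserve item of a type $\{a,u\}$, $a<u$, at the midpoint of its two schedules. Call the result $w'(S)$. By property 3 its mean is still $\bar w_A$, and its load differs from that of $\bar w_A$ by $O(R)$.

Let $\zeta(S)\in\mathbb R^{[u]}$ be the vector with sum zero that agrees with $x(\bar w_A)-x(w'(S))$ on $[u]\setminus\{t^*\}$. Then

$$\zeta=\sum_{a<u}\zeta_a(e_a-e_u),\qquad|\zeta|=O(R),$$

and $\zeta$ has mean zero.

Write the moves of the reserve pool of type $\{a,u\}$ as $D_i(e_a-e_u)$. Give the second schedule of item $i$ in this pool the weight

$$\frac12+\frac{\mathrm{sign}(D_i)\,\zeta_a}{\sum_{i'}|D_{i'}|}.$$

This weight lies in $[0,1]$, because the denominator is at least $N\underline d$. Its mean is $1/2$, and the new weights add exactly $\zeta$ to the load.

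We have obtained a random point of $\prod_iP^i$ with mean $\bar w_A$, whose setups are binary outside period $u$. On $[u]\setminus\{t^*\}$ its load is that of $\bar w_A$, which is feasible. After $u$ its load is that of $w(S)$, which is feasible by properties 1 and 2. Finally, period $t^*$ either has ample spare capacity or equals $u\notin K$. □

We can now state the main result. Put $\gamma_k=\gamma(B\cap\{T-k+1,\dots,T\})$, evaluated at the price $p(c)$. Note that $\gamma_T=\gamma(B)>0$.

**Theorem 4.1** *In the model of Section 2, with $c$ almost surely regular, let $1\le k\le T$. Then, in probability,*

$$\frac{z_k-z_0}{\Delta_n}\to\gamma_k,\qquad\frac{z_k-z_0}{z_T-z_0}\to\frac{\gamma_k}{\gamma_T}.$$

*The same limits hold for $z_k^-$. They also hold for $z_k^+$ on the event that one of the first $T-k$ periods is not congested. The limiting share is positive if and only if one of the last $k$ periods is congested.*

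**Proof.** Let $K^*=\{T-k+1,\dots,T\}$ and $A=B\cap K^*$. Proposition 4.1, with $\varphi^i=r^i$ and $\kappa=\underline f$, shows that typically

$$z_k^-\ge\Lambda_n(p)+(\gamma(A)-\epsilon)\Delta_n.$$

If $|K|=k<T$, the last period outside $K$ is at least $T-k$. Proposition 4.2 thus places the single point $\bar w_A$ in every $Q(K,K)$, and in every $Q(K,[T])$ under the additional condition. If $k=T$, the plans $w(S)$ are themselves feasible for (2)–(4). In both cases Proposition 3.3 gives the matching upper bound.

Now subtract (8), apply Proposition 2.4, and let $\epsilon\to0$. □

The statement about $z_k^+$ shows that the weakness is caused by the relaxed setups, since it persists when every capacity constraint is kept. Conversely, a single capacity constraint closes a positive share if the later setups remain binary.

**Corollary 4.1** *Under the same assumptions, let $t$ be congested. Intersecting $P$ with $Q(\{t,\dots,T\},\{t\})$ closes a share of at least $\gamma(\{t\})/\gamma_T>0$, up to a term that tends to zero in probability.*

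**Proof.** Use Proposition 4.1 with $A=\{t\}$ and $\varphi^i=r^i$, and conclude as above. □

**Example.** Suppose that $B=\{t\}$. Then (6) has one nontrivial constraint, and

$$z_T-z_0\sim\frac{3\log^2n}{\pi^2n\sum_{U\ni t}\rho_U}.$$

The share closed by the $k$-period relaxations tends to one if $t>T-k$, and to zero otherwise. For instance, let $T=12$ and $t=6$. All 924 six-period relaxations together close a vanishing share, even with all twelve capacity constraints added to each. The relaxation of periods $6,\dots,12$ alone closes a share that tends to one. □

## 5. Results in the Space of $X^{2PL}$

In this section $T\ge3$. Choose two periods $t<t'$ and a horizon $l^i\ge t'$ for each item. Label the two periods $1$ and $2$, and put $\widetilde d^i_1=d^i_{tl^i}$, $\widetilde d^i_2=d^i_{t'l^i}$ and $s^i=s^i_{l^i}$. The set $X^{2PL}$ of [1, 10] is defined by the two capacity constraints, $x,s\ge0$, binary $y$, and

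$$x^i_j\le M^i_jy^i_j,\qquad x^i_j\le\widetilde d^i_jy^i_j+s^i\qquad(j=1,2),\tag{10}$$

$$x^i_1+x^i_2\le\widetilde d^i_1y^i_1+\widetilde d^i_2y^i_2+s^i,\qquad x^i_1+x^i_2\le\widetilde d^i_1+s^i.\tag{11}$$

These inequalities are valid for $P^i$. Hence $Q(\{t,t'\},\{t,t'\})$ projects into $\mathrm{conv}(X^{2PL})$.

### 5.1 The Two-Period Convex Hull Closure

Let $z^{2PL}$ be the bound obtained by imposing on $P$ any family of hulls $\mathrm{conv}(X^{2PL})$ that includes the one for periods $T-1$ and $T$. Define

$$\theta=p_{T-1}-\min_{2\le a\le T-2}\{p_a+(T-1-a)\underline h\},$$

with $\theta=-\infty$ if $T=3$. For wide costs, $\theta>0$ means that the prices give some items a speculative motive to produce ahead of period $T-1$.

**Theorem 5.1** *In the model of Section 2, with $T\ge3$ and $c$ almost surely regular, the following hold up to terms that tend to zero in probability.*

1. *The share $(z^{2PL}-z_0)/(z_T-z_0)$ lies between $\gamma_1/\gamma_T$ and $\gamma_2/\gamma_T$.*
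2. *On the event $\theta<0$, it equals $\gamma_2/\gamma_T$.*
3. *If the costs are wide, then on the event $\theta>0$ it equals $\gamma_1/\gamma_T$.*

For wide costs this determines the limit almost surely. Indeed, suppose that $\theta=0$. If $p_{T-1}=0$, then $\gamma_1=\gamma_2$. Otherwise $p$ lies in one of finitely many hyperplanes of $\mathbb R^B$, so $c_B=\bar x_B(p)$ lies in a null set.

**Proof.** Since $s_T=0$ on $P$, only the face $s=0$ of the last two-period hull matters. Every point of $X^{2PL}$ on this face extends to a point of $\prod_iP^i$, by producing the remaining demand in the first period of the horizon. So an inequality (9) with $K\subseteq\{T-1,T\}$ is valid on this face whenever it involves only the variables $x$ and $y$ of the last two periods.

**Part 1.** The upper bound follows from $z^{2PL}\le z_2$. For the lower bound take $K=\{T\}$ and $A=B\cap K$. The vertices of $P^i$ project to the three affinely independent points $(x_T,y_T)=(0,0)$, $(d_T,1)$ and $(0,1)$. Give $\varphi^i$ the values $\min\{\underline f,r^i_\emptyset\}$, $\min\{\underline f,r^i_{\{T\}}\}$ and $\underline f$ at these points. Then $\varphi^i\le r^i$, and Proposition 4.1 applies.

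**Part 2.** Let $\theta<0$ on $\Pi$, and take $K=\{T-1,T\}$ and $A=B\cap K$. We drop the item index. We claim that

$$\max\{r_\emptyset,r_K\}\ge\kappa_1\tag{12}$$

for a constant $\kappa_1\in(0,\underline f]$.

Let $\sigma$ and $\sigma'$ attain $r_\emptyset$ and $r_K$. Let $a$ be the last setup of $\sigma$, and put $\delta=p_a+h_a+\dots+h_{T-2}-p_{T-1}$. Transferring the setup of period $T$ from $\sigma'$ to $\sigma$ lowers their total cost by $d_T\delta$, so $r_\emptyset+r_K\ge d_T\delta$.

This proves (12) if $a\ge2$, since then $\delta\ge-\theta$. It also proves (12) if $a=1$ and $\delta\ge\underline f/(2\bar d)$. In the remaining case, remove the setup of period $T-1$ from $\sigma'$ and produce $d_{T-1}$ in the first period. This saves at least $\underline f/2$, so $r_K\ge\underline f/2$.

Now label the last two periods $1$ and $2$, and define

$$\psi=\begin{cases}\big((d_1+d_2)y_1-x_1\big)+(d_2y_2-x_2)&\text{if }r_K\ge\kappa_1,\\ (d_1y_1+d_2-x_1-x_2)+(d_2y_2-x_2)&\text{otherwise.}\end{cases}$$

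The vertices of $P^i$ project to nine points $(y_1,y_2;x_1,x_2)$. Four have no idle setup:

$$(0,0;0,0),\quad(1,0;d_1+d_2,0),\quad(0,1;0,d_2),\quad(1,1;d_1,d_2).$$

The other five are $(1,0;0,0)$, $(0,1;0,0)$, $(1,1;0,0)$, $(1,1;d_1+d_2,0)$ and $(1,1;0,d_2)$.

In the first case, $\psi$ vanishes at the first three displayed points. In the second case, it vanishes at the last three. At the six remaining points, $\underline d\le\psi\le3\bar d$. Every vertex that projects to one of these six has reduced cost at least $\kappa_1$, by (12) or because of an idle setup.

Let $\chi(y_1,y_2)$ be the affine function equal to $\min\{\kappa,r_\alpha\}$ at the three setup patterns $\alpha$ where $\psi$ vanishes. It takes values in $[-\kappa,2\kappa]$ on $\{0,1\}^2$. Put

$$\varphi=\chi+2\kappa\psi/\underline d,\qquad\kappa=\frac{\kappa_1}{2+6\bar d/\underline d}.$$

At the six remaining points, $\kappa\le\varphi\le\kappa_1$. Hence $\varphi\le r$ on $P^i$, and Proposition 4.1 gives the lower bound $\gamma_2$.

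**Part 3.** Call an item *double* if one of its two cheapest schedules has setups in both $T-1$ and $T$, and the other has a setup in neither. We first show that double items have a positive rate.

Let $a$ attain the minimum in $\theta$, and make the following choices in turn.

- Take $h_a,\dots,h_{T-2}$ near $\underline h$, so that $\beta=p_a+h_a+\dots+h_{T-2}<p_{T-1}$.
- Take $h_{T-1}$ large, and $f_T$ strictly between $d_T(\beta+h_{T-1}-p_T)$ and $d_T(p_{T-1}+h_{T-1}-p_T)$.
- Take $h_{a-1}$ large.
- Take $f_t$ large for $t\notin\{1,a,T-1,T\}$.

Then $\{1,a\}$ is the unique cheapest schedule containing $a$, and $\{1,T-1,T\}$ is the unique cheapest schedule without $a$. They tie at a value of $f_a$ above $\underline f$. These choices have positive probability, so the rate is positive. It is continuous by the proof of Proposition 2.1.

Double items are not of a pair type. We may therefore add four pools $H_0,\dots,H_3$, each of $N$ cheap double items, to the reserve, after decreasing the constant in $N$ if necessary. The proof of Proposition 3.3 is unchanged. Take $A=B\cap\{T\}$. By Proposition 4.2, $\bar w_A$ satisfies the two-period hulls of all pairs other than $\{T-1,T\}$.

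For that pair, draw $S$ and an independent uniform $g\in\mathbb Z_4$. Starting from $w(S)$, reset only the variables of period $T-1$ of the items in the four pools:

$$(y_{T-1},x_{T-1})=\begin{cases}\big(1,\ d_{T-1}+(1-2y_T)\underline d/2\big)&\text{on }H_g\cup H_{g+1},\\(0,0)&\text{on the other two pools.}\end{cases}$$

Their means remain $(1/2,d_{T-1}/2)$. On $H_g\cup H_{g+1}$, each $x_{T-1}$ can be changed by up to $\underline d/2$ in either direction while staying nonnegative and satisfying (10) and (11).

Let $\zeta(S,g)$ be the load of $\bar w_A$ in period $T-1$ minus the present load. It has mean zero. Typically $\zeta=O(R)$, by Hoeffding's inequality for the demands and signs in the four equally large pools.

The conditional means of $\zeta$ given $g$ sum to zero, so we may write them as $\alpha_g-\alpha_{g-1}$ with $\alpha_g=O(R)$. Spread an additional production of $\zeta-\alpha_g$ evenly over $H_g$, and of $\alpha_g$ evenly over $H_{g+1}$. Each item changes by $O(R/N)\le\underline d/2$. Pool $H_l$ receives $-\alpha_{l-1}$ on average when $g=l$, and $\alpha_{l-1}$ when $g=l-1$, so all means are preserved.

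The load of period $T-1$ is now that of $\bar w_A$, and the load of period $T$ is that of $w(S)$. Both are feasible. Hence $\bar w_A$ satisfies the last hull too, which gives the upper bound $\gamma_1$.

In all three parts, (8), Proposition 2.4 and Theorem 4.1 complete the proof. □

### 5.2 Cover and Reverse Cover Inequalities

We now consider the twelve families numbered (20)–(31) in [10], together with the flow cover inequalities numbered (12) and (13) there. In their (27), we read the production variables of $L_{t'}$ as belonging to period $t'$, as in the other period extensions.

Each of these inequalities uses the capacity of a single period $t$. Dropping the index $t$, each has the form

$$\sum_{i\in F}\Big(x^i+\omega^i+(m^i-\lambda)^+(1-y^i)\Big)+\sum_{i\in E}\Big(x^i-(m^i-\lambda)y^i\Big)\le C.\tag{13}$$

Here $F$ and $E$ are disjoint, and the data satisfy the following:

- for $i\in F$, $\omega^i$ is linear, $\omega^i\le0$ and $x^i+\omega^i\le q^iy^i$ hold on $P^i$, and $m^i\le q^i$;
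- $\lambda=\sum_{i\in F}q^i-C\ge0$;
- for $i\in E$, $m^i\ge\max\{M^i,\bar m\}$, where $\bar m=\max\{\lambda,\max_{i\in F}m^i\}$.

In the notation of [10], $F=S_t\cup T'_t$ and $E=K_t$. On $S_t$ we have $q^i=m^i=\widetilde d^i_t$ and $\omega^i=-s^i$, to which the period extension adds $x^i_{t'}-\widetilde d^i_{t'}y^i_{t'}$. The required properties follow from (10) and (11). On $T'_t$, and in flow covers, we have $q^i=M^i_t$ and $\omega^i=0$. There $m^i=q^i$, except that $m^i=\widetilde d^i_t$ in the inequalities of type 2.

**Theorem 5.2** *In the model of Section 2, with $T\ge3$ and $c$ almost surely regular, add all these inequalities to $P$, for all pairs of periods and all horizons. The share of the gap that they close tends to zero in probability.*

**Proof.** We show that $\bar w_\emptyset$ typically satisfies all of them. The claim then follows from Propositions 3.3 and 2.4 and Theorem 4.1.

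Let $F^+=\{i\in F:m^i>\lambda\}$ and $\alpha=\sum_{F^+}(1-y^i)-\sum_Ey^i$. Let $V$ be the left side of (13) minus $C$, at a point of $\prod_iP^i$ that satisfies the capacity constraint of period $t$. That constraint and $\omega^i\le0$ give

$$V\le(\bar m-\lambda)\alpha-\sum_{i\notin F\cup E}x^i-\sum_{F^+}(\bar m-m^i)(1-y^i)-\sum_E(m^i-\bar m)y^i.\tag{14}$$

The bounds $x^i+\omega^i\le q^iy^i$, $m^i\le q^i$ on $F$ and $x^i\le M^iy^i$ on $E$ give

$$V\le\lambda(1-\alpha)-\sum_{F\setminus F^+}q^i(1-y^i)-\sum_E(m^i-M^i)y^i.\tag{15}$$

Thus $V>0$ requires $0<\alpha<1$. In particular, (13) is valid for $Q(\{t\},\{t\})$. We consider two cases.

**Case I:** $t<T$. Proposition 4.2, with $u=T$, gives $\bar w_\emptyset\in Q(\{t\},\{t\})$.

**Case II:** $t=T$. Now $M^i=d^i_T$ for all items, and $q^i=m^i=d^i_T$ on $F$. Suppose that $V>0$ at $\bar w_\emptyset$. Then $F^+\ne\emptyset$, so $\bar m\le\bar d$.

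Let $H$ be the reserve pool of type $\{T-1,T\}$. Its items have $y^i=1/2$ and $x^i=d^i_T/2$. Add (14) and (15). An item of $H$ contributes $-d^i_T/2$ if it is outside $F^+\cup E$, and at most $-|d^i_T-\bar m|/2$ otherwise. Hence

$$0<2V\le\bar d-\frac12\sum_{i\in H}\min\{\underline d,|d^i_T-\bar m|\}.$$

Form $\lfloor N/2\rfloor$ fixed disjoint pairs in $H$. Whatever the value of $\bar m$, a pair $\{i,i'\}$ contributes at least $\min\{\underline d,|d^i_T-d^{i'}_T|\}$ to the sum. These demands are independent with bounded densities. By Hoeffding's inequality, the sum is typically $\Omega(N)$ for all $\bar m$ at once. This is a contradiction for large $n$. □

## 6. Conclusions

We have determined the limiting share of the gap closed by $k$-period relaxations of random big-bucket lot-sizing problems with zero setup times, a fixed horizon and regular capacities. As the number of items grows, only the relaxation at the end of the horizon matters. The reason is that a lot size depends on the *next* setup, so relaxing the setups of one later period lets nearly tied items absorb the load fluctuations of all earlier periods at negligible cost. The cover and reverse cover families close a vanishing share even when the last period is congested, although the full two-period hull then closes a positive share. Corollary 4.1 suggests combining one congested capacity with the setups of all later periods as an alternative source of cuts.

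The results are asymptotic, and we give no rate of convergence. They agree with the trend in the tables of [10], but do not predict their entries, which concern at most ten items and discrete setup costs. Integer demands, positive setup times and horizons that grow with the number of items remain open.

## References

[1] K. Akartunalı, I. Fragkos, A.J. Miller, and T. Wu. Local cuts and two-period convex hull closures for big-bucket lot-sizing problems. *INFORMS J. Comput.*, 28(4):766–780, 2016.

[2] K. Akartunalı and A.J. Miller. A computational analysis of lower bounds for big bucket production planning problems. *Comput. Optim. Appl.*, 53(3):729–753, 2012.

[3] I. Barany, T.J. Van Roy, and L.A. Wolsey. Uncapacitated lot-sizing: The convex hull of solutions. *Math. Program. Study*, 22:32–43, 1984.

[4] G.R. Bitran and H. Matsuo. The multi-item capacitated lot size problem: Error bounds of Manne's formulations. *Manag. Sci.*, 32:350–359, 1986.

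[5] M. Bodur, A. Del Pia, S.S. Dey, M. Molinaro, and S. Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. arXiv:1606.08951, 2016.

[6] S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863, 2022.

[7] A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale, and L. Viennot. Revisiting the random subset sum problem. In *Proc. ESA*, 2023.

[8] S.S. Dey, M. Molinaro, and Q. Wang. Analysis of sparse cutting-planes for sparse MILPs with applications to stochastic MILPs. arXiv:1601.00198, 2016.

[9] S.S. Dey, M. Molinaro, and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383, 2026.

[10] M. Doostmohammadi and K. Akartunalı. A polyhedral study of two-period relaxations for big-bucket lot-sizing problems: Zero setup case. Manuscript, University of Strathclyde.

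[11] M.E. Dyer and A.M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.*, 14(1):162–176, 1989.

[12] M.E. Dyer and A.M. Frieze. Probabilistic analysis of the generalised assignment problem. *Math. Program.*, 55:169–181, 1992.

[13] A.V. Goldberg and A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. In *Proc. STOC*, pages 359–368, 1984.

[14] G.H. Hardy and S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proc. London Math. Soc.*, 17:75–115, 1918.

[15] G.S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, volume 1, pages 489–504. Birkhäuser, 1982.

[16] G.S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms*, 12(1):51–62, 1998.

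[17] A.J. Miller, G.L. Nemhauser, and M.W.P. Savelsbergh. On the polyhedral structure of a multi-item production planning model with setup times. *Math. Program.*, 94(2-3):375–405, 2003.

[18] M. Van Vyve and L.A. Wolsey. Approximate extended formulations. *Math. Program.*, 105:501–522, 2006.

[19] H.M. Wagner and T.M. Whitin. Dynamic version of the economic lot size model. *Manag. Sci.*, 5(1):89–96, 1958.
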